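# Optimal Acceleration of Gauss–Seidel and Other Nonsymmetric Iterations for Linear and Nonlinear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's scheme and its multi-step versions are applied to iterations defined by a nonsymmetric splitting of a positive definite matrix, in the presence of an arbitrary convex nonlinearity. For every splitting that contracts the energy norm, a globally convergent scheme with fixed coefficients is constructed. Up to an absolute constant, its rate equals the best worst-case rate of any method that combines iterates, GMRES included. Nesterov's original scheme is shown to converge for all nonlinearities and all momentum coefficients in $[0,1)$ if and only if a single numerical radius is at most one. Gauss–Seidel relaxation meets this condition, in any ordering, for diagonally dominant and Stieltjes matrices. For linear Stieltjes systems, Nesterov's scheme attains exactly the optimal worst-case convergence factor. For a general matrix with $J$ blocks and condition parameter $\kappa$, the optimal number of sweeps per digit is of order $\kappa^{J/(J+2)}$, for linear and nonlinear problems alike.

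## 1 Introduction

Discretized diffusion equations, semilinear equations, obstacle problems and regularized least squares problems can all be written as

$$Ax+\partial\varphi(x)\ni f. \tag{1}$$

Here $A\in\mathbb R^{d\times d}$ is symmetric positive semidefinite, and $\varphi$ is closed, proper and convex. The solutions are the minimizers of $F(x)=\frac12x^TAx-f^Tx+\varphi(x)$. We assume that a minimizer $x^*$ exists, and write $e_k=x_k-x^*$ and $\Delta_k=F(x_k)-F(x^*)$.

A splitting $A=M-N$ defines an iteration $x=B(y)$, called a *sweep*, by

$$Mx+\partial\varphi(x)\ni Ny+f. \tag{2}$$

Throughout, we assume the classical convergence condition

$$Q:=A+N+N^T\succ0 .$$

Then $M+M^T=A+Q\succ0$, so (2) has a unique solution. The main example is block Gauss–Seidel relaxation. There $A=D-L-L^T$, with $D\succ0$ block diagonal and $L$ strictly block lower triangular, and $N=L^T$, $Q=D$. When $\varphi$ is separable over the blocks, (2) minimizes $F$ over each block in turn.

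Nesterov's scheme [4] is

$$x_{k+1}=B(y_k),\qquad y_k=x_k+c_k(x_k-x_{k-1}), \tag{3}$$

and its multi-step version is

$$x_{k+1}=B(y_k),\qquad y_k=\sum_{j\ge1}P_jx_{k+1-j},\qquad \sum_{j\ge 1}P_j=1. \tag{4}$$

We set $x_k=x_0$ for $k<0$. Both are *outer methods*: each argument of $B$, and the output, is a real affine combination of $x_0$ and the results of earlier sweeps. The coefficients of an outer method may depend on the data in any way. Thus Chebyshev acceleration, Anderson acceleration and GMRES preconditioned by $M$ are also outer methods.

For linear problems, Hong and Yavneh [1], extending [2], found the optimal fixed coefficient in (3) when the spectrum is real. They showed that it tolerates complex eigenvalues in a disk, and observed that it can outperform Chebyshev acceleration for nonsymmetric multigrid cycles. They left open general complex spectra, optimal multi-step coefficients and nonlinear problems. Akian et al. [3] determined the exact region of admissible eigenvalues, and pointed to the lack of a nonlinear counterpart of such conditions.

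For linear iterations, optimal acceleration on a given spectral set or field of values is classical [10, 11]. Related local results for nonlinear iterations appear in [12, 19]. The global results known to us rest on symmetry or change the sweep. They cover symmetric proximal steps [5], two-block Gauss–Seidel [6], symmetrized sweeps with one nonsmooth block [7], and sweeps with added gradient extrapolation [8].

This paper determines how much an unmodified nonsymmetric sweep can be accelerated for problem (1). Section 2 gives a necessary and sufficient condition for (3) to work, and proves that (3) is exactly optimal for Gauss–Seidel on linear Stieltjes systems. Section 3 contains the main result, Theorem 3: for *every* splitting with $A\succ0$, the linear field-of-values rate is attainable globally for all convex nonlinearities, up to an absolute constant. Section 3 also gives the sharp rate for $J$ blocks. Examples follow in Section 4 and conclusions in Section 5.

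## 2 Optimal Acceleration

Write $\|x\|_X^2=x^*Xx$ for $X\succeq0$, and define

$$\mu=\max_{0\ne v\in\mathbb C^d}\frac{2|v^*Nv|}{v^*Qv}. \tag{5}$$

In the upper bounds of this section, $\mu$ may be replaced by any larger number satisfying the stated hypotheses. We first show that when $\mu\le1$, the sweep obeys the inequality of a proximal step, in a seminorm that need not be computed.

**Lemma 1.** *There is a real symmetric $X$ with $0\preceq X\preceq Q$ and $A\succeq(1-\mu^2)X$ such that, for all $\varphi$, $y$ and $z$,*

$$F(B(y))+\tfrac12\|B(y)-z\|_X^2\le F(z)+\tfrac{\mu^2}2\|y-z\|_X^2. \tag{6}$$

*Proof.* See Appendix A.

By *copies* of a splitting we mean the splitting $M\oplus\dots\oplus M$, $N\oplus\dots\oplus N$. Taking copies does not change $\mu$.

**Theorem 1.**

(a) *Let $\mu\le1$. For every $\varphi$ and $x_0$, scheme (3) with any fixed $c\in[0,1)$ satisfies $\Delta_k\to0$. With $c_k=\frac{k-1}{k+2}$ it satisfies*
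$$\Delta_k\le\frac{2\|e_0\|_Q^2}{(k+1)^2},\qquad k\ge1.$$

(b) *Let $\mu<1$. For every $\varphi$ and $x_0$, the fixed coefficient*
$$c^*=\frac{1-\sqrt{1-\mu^2}}{1+\sqrt{1-\mu^2}}\qquad\text{yields}\qquad \Delta_k\le2\left(1-\sqrt{1-\mu^2}\right)^k\Delta_0 .$$

(c) *Let $\mu>1$. On two copies of the splitting there is a problem (1), with a unique solution, for which (3) diverges geometrically for every fixed $c$ sufficiently close to $1$.*

*Proof.* See Appendix B.

**Remark 1.** The coefficient and the factor in (b) are the formulas of [1], with the largest eigenvalue replaced by $\mu^2$ and the factor applied to $\Delta_k$. If $A\succ0$ and $\mu\le1$, every eigenvalue $b$ of $M^{-1}N$ satisfies $2|b||1-b|\le1-|b|^2$. This is the limiting region of [3], and it contains the disk $|b|\le\frac13$ of [1].

The condition $\mu\le1$ can often be read off the matrix. We call the blocks *consistently ordered* if there are integers $\ell_i$ with $\ell_j=\ell_i+1$ whenever $i<j$ and $A_{ij}\ne0$. This includes all two-block and block tridiagonal matrices.

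**Lemma 2.** *Consider block Gauss–Seidel relaxation.*

(a) *If the off-diagonal entries of $A$ are nonpositive, or if the blocks are consistently ordered, then $\mu\le1$, and $\mu$ is the spectral radius of the Jacobi matrix $D^{-1}(L+L^T)$.*

(b) *If $A$ is diagonally dominant, then $\mu\le1$ for every partition and ordering.*

*Proof.* See Appendix C.

In case (a), $1+c^*$ is Young's optimal over-relaxation parameter.

### 2.1 Comparison of Nesterov's scheme to Krylov and Chebyshev acceleration

A Stieltjes matrix is a positive definite matrix with nonpositive off-diagonal entries.

**Theorem 2.** *Let $\varphi=0$, $0<\mu<1$ and $r=\sqrt{c^*}=\mu/(1+\sqrt{1-\mu^2})$.*

(a) *Scheme (3) with the coefficient $c^*$ satisfies*
$$\|e_k\|_Q\le\frac{12}{1-\mu}\,r^k\|e_0\|_Q.$$

(b) *For every $n$ there are a Stieltjes matrix with Jacobi spectral radius $\mu$ and an initial guess such that every outer method using $n$ point Gauss–Seidel sweeps has*
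$$\|e_n\|_Q\ge\tfrac12r^n\|e_0\|_Q.$$
*The same statement holds in the $A$-norm.*

*Proof.* See Appendix E.

On this class, Nesterov's scheme with one stored iterate therefore has the same worst-case convergence factor as full GMRES. Since $r\ge1-\sqrt{1-\mu^2}$, the nonlinear guarantee of Theorem 1(b) needs at most twice as many sweeps per digit.

**Remark 2.** The matrices in (b) are built from periodic one-dimensional stencils. Their Gauss–Seidel eigenvalues approach every point of the curve $1/(2\zeta/\mu-\zeta^2)$, $|\zeta|=1$. As $\mu\to1$, the Perron eigenvalue tends to $1$, so the convergence ellipse of the restricted-information Chebyshev method of [1] collapses onto the real axis. An eigenvalue remains near $(1-2i)/5$, and that method diverges.

## 3 General Fields of Values

We now allow any value of $\mu$. Assume $A\succ0$ and $N\ne0$, and let

$$W=\operatorname{conv}\left(\{0\}\cup\left\{\frac{v^*Nv}{v^*Av}:0\ne v\in\mathbb C^d\right\}\right).$$

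This set is compact and symmetric about the real axis, and it is unchanged by taking copies. It lies in $\operatorname{Re}\nu>-\frac12$ because $Q\succ0$.

Let $\Phi$ map the unit disk $\mathbb D$ conformally onto the exterior of $W$, with $\Phi(0)=\infty$, and put

$$R=|\Phi^{-1}(-1)|\in(0,1).$$

This is the classical optimal convergence factor [11] for *linear* iterations with eigenvalues in $\{\nu/(1+\nu):\nu\in W\}$.

Let $\mathcal U$ be the class of functions $U(z)=\int(1-tz)^{-1}d\sigma(t)$, where $\sigma$ is a probability measure on $[0,1]$. The next lemma adapts the multiplier argument of Zames and Falb [14, 15] to sweeps.

**Lemma 3.** *Let $U\in\mathcal U$ and $0<\rho<1$. Let $\tau$ be analytic in $\mathbb D$ with real coefficients, $\tau(0)=1$ and $\tau(\rho)=0$. Suppose that*

$$\operatorname{Re}\big(U(z)+\nu\tau(z)\big)\ge\tfrac16\qquad(z\in\mathbb D,\ \nu\in W). \tag{7}$$

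*Define the coefficients of (4) by $\sum_jP_jz^j=1-\tau(\rho z)/U(\rho z)$. Then, for every $\varphi$ and $x_0$,*

$$\Delta_k\le6(1-\rho)^{-2}\rho^k\Delta_0 .$$

*Proof.* See Appendix F.

The map $\Phi$ supplies a pair of functions with a positivity property like (7), but the first function is generally not in $\mathcal U$. We repair this by averaging over changes of time scale. Fix a Lipschitz probability density $m$ on $\mathbb R$, supported in $[1,2]$. For $0<\varepsilon\le\frac14$, put

$$b_t(z)=\frac{t\varepsilon z}{1-(1-t\varepsilon)z},\qquad(\mathcal Ah)(z)=\int_1^2m(t)\,h(b_t(z))\,dt .$$

Each $b_t$ maps $\mathbb D$ into itself and fixes $0$.

**Lemma 4.** *There is an absolute constant $\varepsilon$ with the following property. If $U_0$ is analytic in $\mathbb D$, $\operatorname{Re}U_0\ge0$ and $U_0(0)=1$, then some $V\in\mathcal U$ satisfies*
$$\operatorname{Re}\mathcal AU_0\le1+\tfrac14\operatorname{Re}V\quad\text{in }\mathbb D .$$

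*Proof.* See Appendix G.

**Theorem 3.** *There is an absolute constant $\gamma>0$ such that the following hold for every splitting.*

(a) *There is a scheme (4), depending only on $W$, such that for every $\varphi$ and $x_0$,*
$$\Delta_k\le6(1-R^\gamma)^{-2}R^{\gamma k}\Delta_0 .$$

(b) *For every $n$ there are a problem (1) on finitely many copies of the splitting and an initial guess such that every outer method using $n$ sweeps has*
$$\Delta_n\ge\tfrac12R^{2n}\Delta_0>0 .$$

*Proof.* See Appendix H.

The problems in (b) are linear problems posed on a subspace. Nonlinearity, nonsmoothness and nonnormality together therefore cost only an absolute factor in the number of sweeps per digit.

### 3.1 Gauss–Seidel relaxation with $J$ blocks

Let $A$ be any positive definite matrix with $J\ge2$ blocks, and let $A\succeq D/\kappa$. Define

$$\tau_J(z)=\frac{J}{J-1+(1-z)^{-2/J}}.$$

**Lemma 5.** *For block Gauss–Seidel relaxation, $\operatorname{Re}(\nu\tau_J(z))\ge-\frac12$ for all $z\in\mathbb D$ and $\nu\in W$.*

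*Proof.* See Appendix I.

This gives a fully explicit scheme. Put $h=(8J^2\kappa)^{-J/(J+2)}$, $\rho=1-h$, and

$$U(z)=\frac12+\frac1{2(1-\rho z)},\qquad\tau(z)=\tau_J(z)-\tau_J(\rho)\,\frac{(1-\rho^2)^2z}{\rho(1-\rho z)^2}. \tag{8}$$

**Theorem 4.**

(a) *The scheme that Lemma 3 associates with (8) satisfies, for every $\varphi$ and $x_0$,*
$$\Delta_k\le6h^{-2}(1-h)^k\Delta_0.$$

(b) *For every $\kappa\ge J^2$ and $n$, there are a linear problem with $J$ blocks and $A\succeq D/\kappa$, and an initial guess, such that every outer method using $n$ sweeps has*
$$\Delta_n\ge\exp\left(-C_J\,n\,\kappa^{-J/(J+2)}\right)\Delta_0>0 .$$
*The constant $C_J$ depends only on $J$.*

*Proof.* See Appendix J.

Fractional powers adapted to a corner of a spectral region are used for quadratic problems in [17]. Products of projections are known to have their field of values in a sector at $1$ [18]. The set of $J$th powers of points of a regular $J$-gon, used in (b), is also known as the range of Bargmann invariants.

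## 4 Examples

The figures below are computed from the formulas, and no numerical experiments are reported.

Consider the five-point Laplacian on the unit square with mesh size $H$, with any separable convex $\varphi$, such as an obstacle constraint. By Lemma 2, $\mu=\cos\pi H$ for every ordering of the grid points. Theorem 1(b) gives

$$c^*=\frac{1-\sin\pi H}{1+\sin\pi H},\qquad\Delta_k\le2(1-\sin\pi H)^k\Delta_0 .$$

This bound holds from the first sweep, before the contact set is identified. For $H=1/1024$ it guarantees $\Delta_k\le10^{-8}\Delta_0$ within $6300$ sweeps. Unaccelerated lexicographic relaxation can need about $10^6$ sweeps even when $\varphi=0$.

Bilinear finite elements on squares, with a positive diffusion coefficient that is constant on each element, also give a Stieltjes matrix. The parameter-free bound of Theorem 1(a) thus holds for arbitrary jumps in the coefficient.

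Without such structure, Theorem 4 gives the exponents $\frac12,\frac35,\frac23$ for two, three and four blocks. From three blocks on, no outer method recovers the square-root speedup in the worst case.

## 5 Discussion and Conclusion

For problems (1), the field of values of a splitting determines, up to an absolute constant, how much an outer method can accelerate it. The number $\mu$ decides whether Nesterov's scheme works for every convex nonlinearity.

The results have the following limits.

- The lower bounds concern outer methods. Methods that change the sweep can beat the exponent in Theorem 4.
- The functions $\varphi$ in Theorems 1(c) and 3(b) need not be separable. The lower bounds in Theorems 2 and 4 use $\varphi=0$.
- For linear Stieltjes systems, $r$ equals Kahan's bound for over-relaxation [9]. Theorem 2 identifies the optimal outer method, but does not give a faster linear solver.
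- A nonsymmetric multigrid cycle is not guaranteed to have $\mu\le1$.
- The schemes of Section 3 use all earlier iterates, with geometrically decaying weights. We have not optimized their memory or the constant $\gamma$.

## Appendix A. Proof of Lemma 1

Let $x=B(y)$, $p=x-z$ and $u=y-z$. By (2), $N(y-x)\in\partial F(x)$. Since $F-\frac12\|\cdot\|_A^2$ is convex,

$$F(x)\le F(z)+p^TN(u-p)-\tfrac12\|p\|_A^2=F(z)+p^TNu-\tfrac12\|p\|_Q^2. \tag{9}$$

If $\mu=0$, then $N=0$ and we take $X=0$. Otherwise we use Ando's theorem [13]: if $|v^*Tv|\le v^*v$ for all $v$, then some Hermitian $Z$ satisfies

$$\begin{bmatrix}I+Z&T\\T^*&I-Z\end{bmatrix}\succeq0 .$$

Apply it to $T=\frac2\mu Q^{-1/2}NQ^{-1/2}$. Since $T$ is real, averaging with the complex conjugate makes $Z$ real. Set $X=\frac12Q^{1/2}(I-Z)Q^{1/2}$, so that $0\preceq X\preceq Q$. Testing the block matrix on $(Q^{1/2}p,-\mu Q^{1/2}u)$ gives

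$$2p^TNu\le\|p\|_{Q-X}^2+\mu^2\|u\|_X^2 .$$

With (9), this proves (6). The choice $u=p$ gives $A\succeq(1-\mu^2)X$. ∎

## Appendix B. Proof of Theorem 1

Given (6), parts (a) and (b) follow the standard arguments of [4, 5].

(a) For fixed $c$, put $p_k=e_k-ce_{k-1}$ and $z=cx_k+(1-c)x^*$. Then $y_k-z=p_k$ and $x_{k+1}-z=p_{k+1}$, so

$$\Delta_{k+1}+\tfrac12\|p_{k+1}\|_X^2\le c\Delta_k+\tfrac12\|p_k\|_X^2 .$$

Summing gives $\sum_{k\ge1}\Delta_k<\infty$.

For $c_k=\frac{k-1}{k+2}$, put $\theta=\frac2{k+2}$, $z=(1-\theta)x_k+\theta x^*$ and $w_k=e_k+\frac{k-1}2(e_k-e_{k-1})$. Then $y_k-z=\theta w_k$ and $x_{k+1}-z=\theta w_{k+1}$, so

$$\tfrac{(k+2)^2}4\Delta_{k+1}+\tfrac12\|w_{k+1}\|_X^2\le\tfrac{k(k+2)}4\Delta_k+\tfrac12\|w_k\|_X^2 .$$

The term with $\Delta_0$ is absent, $k(k+2)\le(k+1)^2$, and $w_0=e_0$. The bound follows by induction.

(b) Put $\delta=\sqrt{1-\mu^2}$, $\rho=1-\delta$, $p_k=e_k-\rho e_{k-1}$ and $z=\rho x_k+\delta x^*$. Then

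$$F(z)-F(x^*)\le\rho\Delta_k-\tfrac{\rho\delta}2\|e_k\|_A^2,\qquad y_k-z=\frac{p_k+\delta(\delta e_k)}{1+\delta}.$$

By convexity and $\delta^2X\preceq A$,

$$\mu^2\|y_k-z\|_X^2\le\rho\|p_k\|_X^2+\rho\delta\|e_k\|_A^2 .$$

By (6), the quantity $\Delta_k+\frac12\|p_k\|_X^2$ therefore contracts by $\rho$ at each step. Its initial value is at most $\Delta_0+\frac12\|e_0\|_A^2\le2\Delta_0$.

(c) Identify two copies of $\mathbb R^d$ with $\mathbb C^d$. Fix $v\ne0$ and $\eta\ge0$, and write $\alpha=v^*Av$ and $\beta=v^*Nv$. Take $f=0$. Let $\varphi(\xi v)=\frac\eta2|\xi|^2$ for $\xi\in\mathbb C$, with $\varphi=+\infty$ off this complex line. If $\alpha+\eta>0$, testing (2) against $v$ gives

$$B(\xi v)=\frac\nu{1+\nu}\,\xi v,\qquad\nu=\frac\beta{\alpha+\eta},\qquad F(\xi v)=\frac{\alpha+\eta}2|\xi|^2. \tag{10}$$

If $\mu>1$, choose $v$ and $\eta>0$ with $2|\beta|>\alpha+\eta+2\operatorname{Re}\beta$. Then $|\nu|-\operatorname{Re}\nu>\frac12$.

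The sequence $\xi_k=z^{-k}$ solves the recurrence (3) exactly when $1+\nu(1-z)(1-cz)=0$. For $c=1$, one root satisfies $1/(1-z)=\sqrt{-\nu}$, where

$$\operatorname{Re}\sqrt{-\nu}=\sqrt{(|\nu|-\operatorname{Re}\nu)/2}>\tfrac12 .$$

Hence $|z|<1$, and this persists for $c$ near $1$. Since $z=1$ is not a root, the data $\xi_{-1}=\xi_0=1$ do not lie in a single mode. The solution therefore grows geometrically. ∎

## Appendix C. Proof of Lemma 2

Let $\mu_0$ be the largest eigenvalue of the Jacobi matrix. Its trace is zero and $A\succeq0$, so $0\le\mu_0\le1$. Real vectors in (5) show that $\mu$ is at least the Jacobi spectral radius. For (a) it remains to prove $\mu\le\mu_0$.

If the off-diagonal entries are nonpositive, then

$$2|v^*L^Tv|\le2|v|^TL^T|v|\le\mu_0|v|^TD|v|\le\mu_0v^*Dv .$$

If the blocks are consistently ordered, replace $v_j$ by $\zeta^{\ell_j}v_j$ with $|\zeta|=1$. This preserves $v^*Dv$ and multiplies $v^*L^Tv$ by $\zeta$. We may thus assume $v^*L^Tv\ge0$, and then $2v^*L^Tv=v^*(L+L^T)v\le\mu_0v^*Dv$.

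For (b), in terms of scalar entries,

$$v^*Dv-2|v^*L^Tv|\ge\sum_ia_{ii}|v_i|^2-\sum_{i\ne j}|a_{ij}||v_i||v_j|\ge0 .\qquad∎$$

## Appendix D. A Lower Bound for Outer Methods

We use a form of the Bernstein–Walsh inequality.

**Lemma 6.** *Let $\Lambda$ be meromorphic in $\mathbb D$ and continuous up to the circle. Suppose its only pole is at $0$, with order $\ell$, and that $\Lambda(z_0)=1$ for some $z_0\in(0,1)$. For every $n$ there are finitely many $\lambda_i\in\Lambda(\partial\mathbb D)$ and weights $w_i>0$ with sum $1$ such that*

$$\sum_iw_i|p(\lambda_i)|^2\ge z_0^{2\ell n}\qquad\text{whenever }\deg p\le n,\ p(1)=1 .$$

*After a sufficiently small perturbation of the $\lambda_i$, this still holds with a factor $\frac12$ on the right.*

*Proof.* The function $z^{\ell n}p(\Lambda(z))$ is analytic in $\mathbb D$. Hence $z_0^{2\ell n}\le\int|p\circ\Lambda|^2$, where the integral is taken against the Poisson measure of $z_0$.

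The Gram matrix of $1,\Lambda,\dots,\Lambda^n$ for this measure is an average over a compact set of rank-one matrices. By Carathéodory's theorem it is a finite convex combination of them, which gives the $\lambda_i$ and $w_i$. It is positive definite because $\Lambda$ is nonconstant. A small perturbation therefore leaves it at least half as large. ∎

Suppose that, for each $i$, we have a complex linear problem with solution $0$ whose sweep has an eigenvector $v_i$ with eigenvalue $\lambda_i$. Regard each problem as a real one of twice the dimension, and form their direct sum. Normalize the $v_i$ in the Hermitian norm of interest and take $x_0=(\sqrt{w_i}\,v_i)_i$.

After $n$ sweeps, an outer method returns $p(B)x_0$ for a real polynomial $p$ with $\deg p\le n$ and $p(1)=1$. Its squared norm is $\sum_iw_i|p(\lambda_i)|^2$. Each lower bound below is obtained in this way.

## Appendix E. Proof of Theorem 2

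(a) Change variables so that $Q=I$. The norm of a matrix is at most twice its numerical radius, so $\|N\|\le1$. Also $M=I-N^T$ satisfies $\|M\|\le2$ and $\|M^{-1}\|\le2$.

Let $E(\zeta)=\sum_{k\ge0}r^{-k}e_k\zeta^k$. Since $c^*=r^2$ and $r+1/r=2/\mu$, the recurrence gives

$$T(\zeta)E(\zeta)=(M-r\zeta N)e_0,\qquad T(\zeta)=M-(2\zeta/\mu-\zeta^2)N .$$

Put $G(\zeta)=T(\zeta)/(1-\mu\zeta)$. On $|\zeta|=1$, direct expansion gives

$$G(\zeta)=\frac{I-(\zeta N+\bar\zeta N^T)/\mu}{1-\mu\zeta}+\frac{\bar\zeta N^T-\zeta N}\mu .$$

The first numerator is positive semidefinite by (5), and the second term is skew-Hermitian. The Hermitian part $\operatorname{Re}G$ is thus positive semidefinite on the circle. It is harmonic and positive definite at $0$, hence positive definite throughout $\mathbb D$.

It follows that $G^{-1}=\sum_kC_k\zeta^k$ is analytic in $\mathbb D$ with $\operatorname{Re}G^{-1}\succeq0$. For $k\ge1$ and $t<1$, the matrix $t^kC_k$ is the mean of $2\bar\zeta^k\operatorname{Re}G^{-1}(t\zeta)$ over the circle. The Cauchy–Schwarz inequality gives $\|C_k\|\le2\|C_0\|\le4$. Taking coefficients in

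$$E=G^{-1}(1-\mu\zeta)^{-1}(M-r\zeta N)e_0$$

proves (a).

(b) Let $A=I-\frac\mu2C$, where $C$ is the adjacency matrix of a cycle with $q\ge3$ vertices in natural order. This is a Stieltjes matrix with Jacobi spectral radius $\mu$. If $\zeta^{q-1}=2/\mu-\zeta$, substitution shows that $(\zeta^{-j})_{j=1}^q$ is an eigenvector of the sweep, with eigenvalue

$$\zeta^{-q}=\Lambda(\zeta):=\frac1{2\zeta/\mu-\zeta^2}.$$

Let $\xi$ be a $(q-1)$th root of unity. For large $q$, the map $\zeta\mapsto\xi(2/\mu-\zeta)^{1/(q-1)}$ sends a closed disk of radius $O(1/q)$ about $\xi$ into itself, and so has a fixed point there. Every point of $\Lambda(\partial\mathbb D)$ is therefore a limit of eigenvalues. Since $\Lambda(r)=1$, Appendix D applies with $\ell=1$ and $z_0=r$. ∎

## Appendix F. Proof of Lemma 3

Assume $\Delta_0<\infty$. The Taylor coefficients $U_j$ of $U$ are moments of $\sigma$, so they lie in $[0,1]$ and are log-convex. Kaluza's theorem [16] states that the reciprocal of a series with positive log-convex coefficients has nonpositive coefficients beyond the constant term. The remaining case $U=1$ is trivial. Since $\operatorname{Re}U\ge\frac12$ in $\mathbb D$, we obtain

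$$\frac1{U(\rho z)}=1-\sum_{j\ge1}Z_jz^j,\qquad Z_j\ge0,\qquad\sum_jZ_j\rho^{-j}\le1 .$$

Let $S$ be the delay operator, $(Se)_k=e_{k-1}$, and set

$$p=e-\sum_jZ_jS^je,\qquad q=\big(U(\rho S)A+\tau(\rho S)N\big)p .$$

Then $e=U(\rho S)p$, and $q_k=Ae_k+N(x_k-y_{k-1})$ for $k\ge1$.

The function $G(x)=F(x)-F(x^*)-\frac12\|x-x^*\|_A^2$ is convex and nonnegative, and it vanishes at $x^*$. Write $G_k=G(x_k)$. For $k\ge1$, (2) gives $-q_k\in\partial G(x_k)$. Moreover, $x_k-p_k$ is a convex combination of $x^*$ and earlier iterates. Therefore

$$p_k^Tq_k\le G(x_k-p_k)-G_k\le\sum_jZ_jG_{k-j}-G_k\qquad(k\ge1).$$

For $k\le0$ we have $q_k=Ae_0$ and $p_k=(1-\sum_jZ_j)e_0$, so $p_k^Tq_k\le\|e_0\|_A^2$. Multiplying by $\rho^{-k}$ and summing gives

$$\sum_{k\le n}\rho^{-k}p_k^Tq_k+\rho^{-n}G_n\le\frac{G_0+\|e_0\|_A^2}{1-\rho}\le\frac{2\Delta_0}{1-\rho}. \tag{11}$$

Let $\tilde p_k=\rho^{-k/2}p_k$ for $k\le n$, and $\tilde p_k=0$ for $k>n$. This sequence is square summable. The sum in (11) is the quadratic form, at $\tilde p$, of the causal convolution with symbol $U(\sqrt\rho z)A+\tau(\sqrt\rho z)N$. By (7), the Hermitian part of this symbol is at least $A/6$ on $|z|=1$. By Parseval's identity, the sum is at least $\Sigma/6$, where $\Sigma=\sum_k\|\tilde p_k\|_A^2$.

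Finally, $\rho^{-n/2}e_n=\sum_jU_j\rho^{j/2}\tilde p_{n-j}$, so $\rho^{-n}\|e_n\|_A^2\le\Sigma/(1-\rho)$. Hence

$$\rho^{-n}\Delta_n\le\frac3{1-\rho}\left(\rho^{-n}G_n+\frac\Sigma6\right)\le\frac{6\Delta_0}{(1-\rho)^2}.\qquad∎$$

## Appendix G. Proof of Lemma 4

By the Herglotz representation, it suffices to treat $U_0(z)=\frac{1+\xi z}{1-\xi z}$ with $|\xi|=1$, and then average over $\xi$. Put

$$a=1-\xi,\qquad\delta=\varepsilon|a|,\qquad s=\frac1z-1,\qquad V(z)=\frac1{1-(1-\delta)z}.$$

Then

$$U_0(b_t(z))-1=\frac{2\xi t\varepsilon}{s+t\varepsilon a}. \tag{12}$$

We prove that $\operatorname{Re}\mathcal AU_0-1\le C\sqrt\varepsilon\operatorname{Re}V$, where $C$ denotes absolute constants. A small enough $\varepsilon$ then gives the lemma.

If $\xi=1$, then (12) equals $2t\varepsilon(V-1)$, and the claim is clear. Otherwise $|1-t\varepsilon a|<1$, so both sides are harmonic near the closed disk. It suffices to take $|z|=1$. There $\operatorname{Re}s\le0$, and

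$$2\operatorname{Re}V\ge E:=1+\frac\delta{\delta^2+|s|^2}.$$

*Case $|s|\ge4\delta$.* Here $|s+t\varepsilon a|\ge|s|/2$. Using $\xi=1-a$ and $\operatorname{Re}s\le0$, we get

$$\operatorname{Re}\frac\xi{s+t\varepsilon a}\le\frac{8\delta}{|s|^2}+\frac{2|a|}{|s|}.$$

The real part of (12) is thus at most $32\varepsilon\delta/|s|^2+8\delta/|s|$. Since $2\delta/|s|\le\sqrt\delta\,(1+\delta/|s|^2)$ and $\delta\le2\varepsilon$, this is at most $C\sqrt\varepsilon E$.

*Case $|s|<4\delta$.* Here $E\ge1/(17\delta)$, and

$$\mathcal AU_0-1=\frac{2\xi}a\int\frac{t\,m(t)}{t+s/(\varepsilon a)}\,dt .$$

The Cauchy transform of a compactly supported Lipschitz function is bounded off its support. Hence $|\mathcal AU_0-1|\le C/|a|=C\varepsilon/\delta\le17C\varepsilon E$. ∎

## Appendix H. Proof of Theorem 3

(a) Let $W'=\frac32W$, which lies in $\operatorname{Re}\nu>-\frac34$. Let $\Phi_1$ map $\mathbb D$ onto its exterior, with a pole of positive residue at $0$. By symmetry, $\Phi_1$ has real coefficients, and $\Phi_1(-R_1)=-1$ for some $R_1\in(0,1)$.

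The function $g=-\log|\Phi^{-1}|$ is positive and harmonic in $\operatorname{Re}\nu<-\frac12$. Harnack's inequality in this half-plane gives $g(-\frac23)\ge\frac13g(-1)$. That is,

$$R_1\le R^{1/3}.$$

For $\nu\in W'$, convexity of $W'$ implies that the univalent function $1/(\Phi_1-\nu)$ is starlike. The analytic criterion for starlikeness gives an inequality familiar from the theory of Faber polynomials:

$$\operatorname{Re}\frac{\nu-\Phi_1(\zeta)}{\zeta\Phi_1'(\zeta)}>0\qquad(\zeta\in\mathbb D).$$

The function $1/(\zeta\Phi_1'(\zeta))$ is analytic in $\mathbb D$ and has the sign of $-\zeta$ on $(-1,1)$. Substitute $\zeta=\frac{z-R_1}{1-R_1z}$ and define

$$\tau_0(z)=\frac K{\zeta\Phi_1'(\zeta)},\qquad U_0(z)=-\Phi_1(\zeta)\,\tau_0(z),$$

where $K>0$ is chosen so that $\tau_0(0)=1$. Both functions are analytic in $\mathbb D$. Moreover, $U_0(0)=1$, $\tau_0\le0$ on $[R_1,1)$, and

$$\operatorname{Re}\left(\tfrac23U_0+\nu\tau_0\right)\ge0\qquad(\nu\in W).$$

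The choice $\nu=0$ shows that Lemma 4 applies to $U_0$. With the resulting $V$, set $U=\frac56+\frac16V\in\mathcal U$ and $\tau=\mathcal A\tau_0$. Then

$$\operatorname{Re}(U+\nu\tau)\ge\tfrac16+\operatorname{Re}\mathcal A\left(\tfrac23U_0+\nu\tau_0\right)\ge\tfrac16 ,$$

which is (7).

It remains to locate a zero of $\tau$. Define $z_1\in(0,1)$ by $b_1(z_1)=R_1$. Since $b_t(z_1)\ge R_1$ for $t\in[1,2]$, we have $\tau(z_1)\le0$, while $\tau(0)=1$. So $\tau$ has a zero $\rho\in(0,z_1]$, and

$$\frac1\rho\ge\frac1{z_1}=1+\varepsilon\left(\frac1{R_1}-1\right)\ge R_1^{-\varepsilon}\ge R^{-\varepsilon/3}.$$

Lemma 3 now gives (a) with $\gamma=\varepsilon/3$.

(b) The field of values is convex. Every nonzero $\nu\in W$ therefore has the form $\beta/(\alpha+\eta)$ in (10), and $0$ is a limit of such points.

Normalize $\Phi$ to have a positive residue, and let $\Lambda=\nu/(1+\nu)$ with $\nu=\Phi\big(\frac{z-R}{1-Rz}\big)$. Since $W$ is convex, $\Lambda$ is continuous up to the circle. It has a simple pole at $0$, and $\Lambda(R)=1$. Apply Appendix D to the problems (10), in the norm $\sqrt{2F}$. ∎

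## Appendix I. Proof of Lemma 5

For $s\in\mathbb C$, let $K(s)$ be the $J\times J$ matrix with $1$ on the diagonal, $s$ above it and $\bar s$ below it. Its blockwise Schur product with $A$ is

$$D-sL^T-\bar sL=A+(1-s)N+(1-\bar s)N^T .$$

This product is positive semidefinite whenever $K(s)$ is. It therefore suffices to prove $K(1-\tau_J(z))\succeq0$.

Suppose $\operatorname{Im}s>0$, and let $\vartheta=\arg s$. The vectors $(\omega^j)_j$ with $\omega^J=\bar s/s$ are eigenvectors of $K(s)$, with eigenvalues $1+(s\omega-\bar s)/(1-\omega)$. Explicitly, the eigenvalues are

$$1-\operatorname{Re}s+\operatorname{Im}s\,\cot\frac{\vartheta+\pi l}J,\qquad l=0,\dots,J-1 .$$

The smallest has $l=J-1$. It is nonnegative exactly when $\vartheta-J\arg(1-s)\le\pi$. In terms of $\zeta=1/(1-s)$, this condition reads

$$\Theta(\zeta):=\arg(\zeta-1)+(J-1)\arg\zeta\le\pi .$$

Put $a=1-1/J$ and $p(\zeta)=\zeta^{J-1}(\zeta-1)$, so that $p'(\zeta)=J\zeta^{J-2}(\zeta-a)$. Along a ray $\zeta=a+te^{i\psi}$ with $0<\psi<\pi/J$, the derivative $dp/dt$ has argument in $[2\psi,J\psi]\subset(0,\pi)$. Since $p(a)$ is real, $\operatorname{Im}p>0$ in this open sector.

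The function $\Theta$ is a continuous argument of $p$ there, and it tends to $0$ as $\zeta\to2$. Hence $0<\Theta<\pi$ throughout the sector. By conjugation and continuity, $K(1-1/\zeta)\succeq0$ whenever $|\arg(\zeta-a)|\le\pi/J$. This covers $\zeta=1/\tau_J(z)=a+(1-z)^{-2/J}/J$. ∎

## Appendix J. Proof of Theorem 4

(a) The Cauchy–Schwarz inequality gives $2|v^*L^Tv|\le(J-1)v^*Dv$, so $|\nu|\le J\kappa/2$ on $W$. Also $0<\tau_J(\rho)\le Jh^{2/J}$ and $\rho\ge\frac12$.

Let $E=\operatorname{Re}\frac{1+\rho z}{1-\rho z}$. On the circle, and hence in the disk,

$$\left|\frac{(1-\rho^2)^2z}{\rho(1-\rho z)^2}\right|\le\frac{1-\rho^2}\rho E\le4hE .$$

By Lemma 5,

$$\operatorname{Re}(\nu\tau)\ge-\tfrac12-2J^2\kappa h^{1+2/J}E=-\tfrac12-\tfrac14E .$$

Since $\operatorname{Re}U=\frac34+\frac14E$, condition (7) holds. Finally, $\tau(0)=1$ and $\tau(\rho)=0$, so Lemma 3 applies.

(b) Let $\Pi$ be the convex hull of the $J$th roots of unity $\xi_1,\dots,\xi_J$, and put $\eta=J^2/(2\kappa)\le\frac12$. Any $\omega\in(1-\eta)\Pi$ is a convex combination $\sum_l\theta_l\xi_l$ with every $\theta_l\ge\eta/J$. Set

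$$p_l=\frac{\theta_l|\omega-\xi_l|^2}{1-|\omega|^2},\qquad A_{jk}=\sum_lp_l\,\xi_l^{\,j-k}\quad(1\le j,k\le J).$$

Then $\sum_lp_l=1$ and $\sum_lp_l/(\omega-\xi_l)=0$. The matrix $A$ is Hermitian, with unit diagonal and eigenvalues $Jp_l$.

To bound these eigenvalues, note that $1-|\omega|^2\le2|\omega-\xi_l|$ and

$$|\omega-\xi_l|\ge1-\operatorname{Re}(\omega\bar\xi_l)\ge(1-\theta_l)\left(1-\cos\tfrac{2\pi}J\right)\ge\frac{8(1-\theta_l)}{J^2}.$$

Thus $Jp_l\ge4\theta_l(1-\theta_l)/J\ge2\eta/J^2=1/\kappa$.

One sweep maps $(\omega^{j-1})_j$ to $\omega^J(\omega^{j-1})_j$. Indeed, the residual of the $j$th equation of the sweep is

$$\sum_{k=0}^{J-1}\sum_lp_l\,\xi_l^k\,\omega^{j+J-1-k}=\omega^j(\omega^J-1)\sum_l\frac{p_l}{\omega-\xi_l}=0 .$$

Let $\Psi$ be the Schwarz–Christoffel map from $|w|>1$ onto the exterior of $\Pi$, with $\Psi(\infty)=\infty$ and $\Psi(1)=1$. Its derivative is a positive multiple of $(1-w^{-J})^{2/J}$. The solution $w_0>1$ of $(1-\eta)\Psi(w_0)=1$ therefore satisfies $\log w_0\le C_J'\eta^{J/(J+2)}$.

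Apply Appendix D with $\Lambda(z)=\big((1-\eta)\Psi(1/z)\big)^J$, $\ell=J$ and $z_0=1/w_0$. In the direct sum, collect the $j$th coordinates of all summands into the $j$th block. The resulting real problem has $J$ blocks, $D=I$ and $A\succeq I/\kappa$. Every outer method has $\Delta_n\ge w_0^{-2Jn}\Delta_0$ on it, which is the claim. ∎
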